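# Risk Bounds for Transferring Deep Representations from a Single Source Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained network often comes with one measure of quality, its classification error on the source task. We show that for threshold networks of any fixed depth this number certifies every hidden layer. Suppose the inputs have a Gaussian component, and the source labels come from a non-degenerate network in which each width is at least a fixed power of the next. Then every network of the same shape with source risk $R$ reproduces its hidden units and weights, up to an error $O(R^c)$ and a term that vanishes for wide networks. The constants do not depend on the widths or the input dimension, and nothing is assumed about the learned weights or the training algorithm. We derive transfer guarantees with and without fine-tuning, and show that recovery can fail at zero risk if the learned network is about twice as wide.

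## 1. Introduction

Users of a pre-trained network typically discard its output layer and keep its hidden layers, although only the output has been evaluated. McNamara & Balcan (2017) asked when the risk on a single source task guarantees, before any target data is seen, that the hidden layers are useful. They reduced the question to finding a function $\omega$ that converts source risk into a guarantee on the representation. They found such functions for one hidden layer, under a condition linking the input distribution to the *learned* weights, and left deeper networks and weaker distributional assumptions open.

We construct $\omega$ for deep threshold networks with arbitrary learned weights. There are three obstacles:

- The evidence is weak. Only one output bit is compared, and it may be wrong on a constant fraction of inputs.
- The learned network may be degenerate. It can amplify the difference of two nearly equal units, or a unit that rarely fires, by unbounded weights.
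- A deep network can permute its features differently on different inputs without changing its output.

Let the input be $f^0=x\in\mathbb R^n$, let $k_1,\dots,k_L$ be the hidden widths, and let $k_{L+1}=1$. A threshold network computes
$$z^\ell=W^\ell f^{\ell-1}+b^\ell,\qquad f^\ell=\operatorname{sign}(z^\ell)\in\{-1,1\}^{k_\ell},\qquad h=f^{L+1}.$$
Let $H$ be the class of these networks and $d_H$ its VC dimension. The source and target tasks have input distributions $P_S,P_T$, misclassification risks $R_S,R_T$, empirical risks $\hat R_S,\hat R_T$ and sample sizes $m_S,m_T$. An unknown *teacher* $h\in H$ has $R_S(h)\le\epsilon$. The learned network $\hat h\in H$ is the *student*, and its weights and units carry hats. A *relabeling* of the student permutes the units of each hidden layer, negates some of them, and multiplies each preactivation by a positive number, adjusting the weights so that the output is unchanged.

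Section 2 reviews earlier work. Sections 3 and 4 give the results for fixed and fine-tuned representations. Section 5 applies them to random teachers and shows their limits. Section 6 concludes, and Section 7 contains the main proof.

## 2. Background

The closest work is that of McNamara & Balcan (2017). Their one-hidden-layer examples require a matrix $M$, built from both teacher and student weights, to have full rank, and the input density to be approximately a function of $\|Mx\|$. Their fine-tuning radius is of order $\sqrt k\,R$ at width $k$. For a fixed representation their condition gives an $\omega$ that is linear and valid for every target classifier. Ours is a power of $R$, and Section 5.2 shows that without such a condition some targets require fine-tuning.

Multitask bounds use many source tasks (Baxter, 2000; Maurer et al., 2016) or a diversity condition (Tripuraneni et al., 2020; Du et al., 2021). For linear outputs, diversity requires as many tasks as features. Damian et al. (2022) obtain transfer from one task for a particular gradient method on two-layer networks.

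A separate literature shows that the function computed by a network determines its parameters (Fefferman, 1994; Phuong & Lampert, 2020; Grillo & Montúfar, 2026). Yamins & Nayebi (2026) propagate alignment backwards through the layers of minimal networks, as the first half of our induction does. These works concern continuous activations and real-valued outputs, and in general the parameters do not depend stably on the function (Petersen et al., 2021). We know of no earlier width-independent recovery bound for deep networks that holds over all student weights.

Our proof borrows several ideas. Separating large weights from a nearly Gaussian remainder is standard for halfspaces of independent variables (Servedio, 2007; Gopalan et al., 2010). Here the variables are dependent and chosen adversarially, so we prove a dependent version of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Hessians have been used to identify ridge directions (Fornasier et al., 2021). We localize them using the finite propagation speed of the wave equation (Cheeger et al., 1982).

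## 3. Representation Fixed by the Source Task

Fix $\kappa\ge2$. We assume the following, none of which involves the student's weights.

**(A1)** Under $P_S$, $x=x_0+x_1$, where $x_0$ has an arbitrary distribution and $x_1\sim\mathcal N(0,I)$ is independent of it. Also $W^1W^{1\top}\succeq\kappa^{-2}I$.

**(A2)** For $1\le\ell\le L$, with $W=W^{\ell+1}$ and $k=k_\ell$, we have $\|W\|\le\kappa$, all $|W_{ai}|\le\kappa k^{-1/4}$, and
$$\|(W^\top v)_I\|\ge\kappa^{-1}(|I|/k)^2\|v\|\quad\text{for all } v \text{ and all } I\subseteq[k] \text{ with } |I|\ge k^{0.9}.$$

**(A3)** For $1\le\ell\le L+1$, $\ \frac1{k_\ell}\sum_i\mathbb E\,e^{(z_i^\ell)^2/\kappa}\le\kappa$ and $\Pr(\|z^\ell\|^2>\kappa k_\ell)\le\kappa/k_\ell$.

**(A4)** For $1\le\ell\le L$, $\ k_\ell\ge k_{\ell+1}^{10^4}$.

Condition (A2) says that the teacher's weights are spread out, and (A3) that its preactivations have order one. Random teachers satisfy (A1)–(A3), as shown in Section 5.1. Condition (A4) is the restrictive one. We have not optimized its exponent.

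**Theorem 1.** *There are $C,c>0$, depending only on $\kappa$ and $L$, such that the following holds with $\omega(R):=C(R+\epsilon+1/k_L)^c$. Every $\hat h\in H$ has a relabeling for which*
$$\frac1{k_\ell}\sum_{i=1}^{k_\ell}\Pr_{x\sim P_S}\big(\hat f^\ell_i\ne f^\ell_i\big)\le\omega(R_S(\hat h))\qquad\text{for all }1\le\ell\le L.$$

Thus a small constant source risk suffices, however large the network is. The proof is in Section 7.

To obtain a target risk bound, suppose $P_T\le\kappa P_S$ and the target labels are $g_T\circ f^\ell$ for some $\ell\le L$. Here $g_T$ belongs to a class $G$ of threshold networks with $D$ layers of weights, any widths, and VC dimension $d_G$. It has zero biases and standard Gaussian weights, drawn independently of each other and of the student. Let $\hat g_T$ minimize $\hat R_T(g\circ\hat f^\ell)$ over $G$. For $m\ge d$, put
$$\mathrm{vc}(d,m):=2\sqrt{\frac{2d\log(2em/d)+2\log(12/\delta)}{m}}.$$

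**Theorem 2.** *For any method of learning $\hat h$ on the source task, with probability at least $1-\delta$ over $g_T$ and the two samples,*
$$R_T(\hat g_T\circ\hat f^\ell)\le\frac3\delta\Big[\kappa\,\omega\big(\hat R_S(\hat h)+\mathrm{vc}(d_H,m_S)\big)\Big]^{2^{-D}}+2\,\mathrm{vc}(d_G,m_T).$$

*Proof.* Relabel as in Theorem 1, which does not change $G\circ\hat f^\ell$. Then
$$\begin{aligned}R_T(\hat g_T\circ\hat f^\ell)&\le R_T(g_T\circ\hat f^\ell)+2\,\mathrm{vc}(d_G,m_T)\\&\le\tfrac3\delta\big[\kappa\,\omega(R_S(\hat h))\big]^{2^{-D}}+2\,\mathrm{vc}(d_G,m_T).\end{aligned}$$
The first inequality is the VC bound (Mohri et al., 2012). For the second, a Gaussian halfspace separates two sign vectors that differ in a fraction $\rho$ of coordinates with probability $\arccos(1-2\rho)/\pi\le\sqrt\rho$. Apply this $D$ times with Jensen's inequality, and then use Markov's inequality. Finally, the VC bound for $H$ replaces $R_S(\hat h)$ by $\hat R_S(\hat h)+\mathrm{vc}(d_H,m_S)$. Each of the three steps fails with probability at most $\delta/3$. □

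## 4. Representation Fine-Tuned on the Target Task

For fine-tuning we need a small neighborhood of the learned weights that is certain to contain the teacher's representation.

**Theorem 3.** *The constants and the relabeling in Theorem 1 can be chosen so that, with $\omega=\omega(R_S(\hat h))$:*

1. *All but a fraction $\omega$ of the rows of $\hat W^1-W^1$ have norm at most $\omega$.*
2. *For $2\le\ell\le L$, all but a fraction $\omega$ of the entries of $\hat W^\ell-W^\ell$ have absolute value at most $\omega/\sqrt{k_{\ell-1}}$.*

A typical entry of $W^\ell$ has size $1/\sqrt{k_{\ell-1}}$, so these are relative errors of order $\omega$.

Let $\hat F$ be the set of representations, with any biases, whose weights are this close to a relabeling of the student. It can be constructed from the student, its source risk and the parameters $\kappa,\epsilon$. By Theorem 3 it contains the teacher's representation. Restricting fine-tuning to $\hat F$ therefore adds no approximation error for *any* target task that shares this representation, under any $P_T$.

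## 5. Applications

### 5.1. Random Teachers

**Theorem 4.** *Assume (A4), $n\ge2k_1$, and $x=x_0+x_1$ as in (A1) with $\|x_0\|\le\sqrt n$. Draw hidden weights independently from $\mathcal N(0,1/k_{\ell-1})$, where $k_0=n$. Draw output weights uniformly from $\pm k_L^{-1/2}$, and set the biases to zero. For every $\delta>0$ there is $\kappa=\kappa(\delta,L)$ such that, for large $k_L$, (A1)–(A3) hold with probability at least $1-\delta$.*

*Proof.* The bounds on singular values and entries are standard for Gaussian matrices, and (A2) is immediate for the output layer.

For the remaining part of (A2), fix a unit vector $v$ and a size $|I|=\gamma k$. The vector $\sqrt k\,W^\top v$ is standard Gaussian. It has $\gamma k/2$ or more coordinates in $[-\gamma/20,\gamma/20]$ with probability at most $(2e/25)^{\gamma k/2}$. Otherwise $\|(W^\top v)_I\|\ge\gamma^2/30$ for all $I$ of this size. Take a union bound over the sizes and over a $1/k$-net of at most $(3k)^{k_{\ell+1}}$ vectors $v$.

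For (A3), average over the weights. Given $f^{\ell-1}$, the vector $z^\ell$ is standard Gaussian for $2\le\ell\le L$, and subgaussian for $\ell=L+1$. For $\ell=1$, treat $W^1x_0$ in the same way, and treat $W^1x_1$ conditionally on $W^1$ with $\|W^1\|\le3$. Markov's inequality over the weights finishes the proof. □

### 5.2. Limits of Transfer

Theorem 2 cannot cover every target classifier, and Theorem 1 needs a restriction on the student's width.

**Theorem 5.** *There are arbitrarily wide teachers satisfying (A1)–(A4), with $\kappa=\kappa(L)$ and $\epsilon=0$, for which the following hold.*

1. *For $L=1$, some student has $R_S=O(k_1^{-1/4})$, yet every function of $\hat f^1$ has risk at least $1/16$ on the target $\operatorname{sign}(\sum_if_i^1)$.*
2. *For $L\ge3$, some student with widths at most $2k_\ell+1$ and exactly $k_L$ last-layer units has $R_S=0$, yet under every relabeling its average disagreement with $f^L$ is at least $1/5$.*

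*Proof.* For (1), let $k=k_1=n$ be odd, $P_S=P_T=\mathcal N(0,I)$, $W^1=I$ and $\hat W^1=I-\mathbf 1\mathbf 1^\top/k$. Each unit errs with probability at most $k^{-1/2}$. A random $\pm1$ output layer separates sign vectors at Hamming distance $d$ with probability $O(\sqrt{d/k})$. Hence some output layer, used by both networks, gives $R_S=O(k^{-1/4})$. The variable $u=\sum_ix_i/\sqrt k$ is independent of $\hat f^1$, while its correlation with the target is $\sqrt{2/\pi}\,\mathbb E|\sum_if^1_i|/\sqrt k\ge1/2$. Cauchy–Schwarz gives $1/2\le2\sqrt{R_T}$.

For (2), take the teacher of Theorem 4 with $x_0=0$, and let $v$ be the signs of its output weights. Let $\varsigma$ be the sign of a component of $x$ orthogonal to the rows of $W^1$. The student copies the teacher up to layer $L-2$ and carries $\varsigma$ along. Its layer $L-1$ computes $\varsigma$ and the conjunctions of each $f_i^{L-1}$ with $\varsigma$ and with $-\varsigma$. Both $f_i^{L-1}$ and $\varsigma f_i^{L-1}$ are affine in these units. So unit $a$ of layer $L$ can compute $f_a^L$ when $\varsigma=1$, and $v_av_{a+1}f^L_{a+1}$ when $\varsigma=-1$, with cyclic indices. Then $v\cdot\hat f^L=v\cdot f^L$, so $R_S=0$.

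Unit $a$ disagrees with every $\pm f_i^L$ with probability at least $\frac12\Pr(f_a^L\ne v_av_{a+1}f^L_{a+1})$. The average of these numbers lies in $[0,1/2]$ and has mean $1/4$ over the weights, so it is at least $1/5$ with probability at least $1/6$. Apply Theorem 4 with $\delta<1/6$. □

## 6. Conclusion

For tapering threshold networks, the risk on one binary task controls all the hidden layers of any network of the same shape, uniformly in the widths and the input dimension. This gives a deep version of the guarantee sought by McNamara & Balcan, with no assumption on the learned weights.

The constants deteriorate with depth and are far from practical. We do not know the best exponent $c$, whether (A4) can be relaxed to proportional widths, or whether recovery persists at every width ratio below two.

## 7. Additional Proofs

Below, $C,c>0$ depend only on $\kappa$ and $L$ and may change from line to line, and $\phi$ is the standard normal density. We may assume $k_L\ge C$. We write *w.h.p.* for probability at least $1-Ck_L^{-c}$. A number $\gamma$ is *admissible* if $k_L^{-c}\le\gamma\le c$, with $c$ as small as the statement at hand requires.

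A random vector $Y\in\mathbb R^k$ is *tame* if
$$\frac1k\sum_i\Pr(|Y_i|>t)\le Ce^{-ct^2}+Ck_L^{-c}\quad\text{for all }t\ge0.$$
Sums of tame vectors are tame. For admissible $\gamma$, put $T_\gamma=C\sqrt{\log(1/\gamma)}$, with $C$ so large that each tame vector used below has on average at most $\gamma^2k$ coordinates outside $[-T_\gamma,T_\gamma]$. It then has at most $\gamma k$ such coordinates with probability $1-\gamma$.

A *Gaussian model* of layer $\ell$ is a σ-field $\mathcal F$ and a pair $(Z,\hat Z)$, on an extension of the probability space of $x$, such that:

- Given $\mathcal F$, the pair is jointly Gaussian, and $\operatorname{Cov}(Z\mid\mathcal F)\succeq\sigma^2I$ for a constant $\sigma\ge c$.
- W.h.p., $\operatorname{sign}Z=f^\ell$, $\operatorname{sign}\hat Z=\hat f^\ell$ and $\|Z-z^\ell\|_\infty\le1$.

Within a model we write $k=k_\ell$, $W=W^{\ell+1}$, $\hat W=\hat W^{\ell+1}$, $f=\operatorname{sign}Z$ and $\hat f=\operatorname{sign}\hat Z$. By (A3), $Z$ is tame, and $\|Z\|^2\le Ck$ w.h.p. if $\ell\le L$. The vector of values $\mathbb E[Z_i^2\mid\mathcal F]^{1/2}$ is also tame, since the absolute value of a Gaussian exceeds $c$ times its root mean square with probability at least $1/2$. Call $i$ *bounded* if this value is at most $T_\gamma$.

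Let $d(i,\pm j):=\Pr(f_i\ne\pm\hat f_j\mid\mathcal F)$. The pair $(i,j)$ is *$\gamma$-far* if both values are at least $\gamma$. The *best match* of $i$ is a signed index $\pm j$ minimizing $d(i,\pm j)$, and $d(i)$ is the minimum.

### 7.1. Proof of Theorems 1 and 3

The argument uses only the statements of Lemmas 1, 5 and 7 below.

*Proof.* Let $R_0:=\Pr(\hat h\ne h)+1/k_L\le R_S(\hat h)+\epsilon+1/k_L$. We may assume $R_0\le c$. By (A1), conditioning $(z^1,\hat z^1)$ on $x_0$ gives a model of layer 1. Lemma 1 then gives models of all layers.

Let $\Delta_\ell:=\frac1{k_\ell}\sum_i\mathbb E\,d(i)$, so that $\Delta_{L+1}\le CR_0^c$. Choose a unit $i$ of layer $\ell$ uniformly at random. With probability $1-2\gamma$ it is bounded and $d(i)\le\Delta_\ell/\gamma$. By Lemma 7(c), its best match $\pm j$ then satisfies
$$\operatorname{Var}(Z_i\mp\lambda\hat Z_j\mid\mathcal F)\le\gamma^{-C}\Delta_\ell^2\quad\text{for some }\lambda\ge0.\tag{1}$$
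At each step below we take $\gamma=R_0^{c'}$ with $c'$ small. Once $\Delta_\ell\le CR_0^c$ is known, this makes the right side of (1) smaller than any prescribed power of $\gamma$, and forces $\lambda>0$.

**From the output down.** Suppose $\Delta_{\ell+1}\le CR_0^c$, and apply (1) in layer $\ell+1$. By the covariance identity in Lemma 1, with probability $1-C\gamma$ the variance hypothesis of Lemma 5 holds, with $\beta$ the chosen row of $W$ and $a=\pm\lambda\tilde W_j$. Use that lemma with $B=\{i:d(i)\ge\gamma\}$ in layer $\ell$ and $B_0=\emptyset$. It gives $|B|\le C\gamma k$ with probability $1-C\gamma$, so $\Delta_\ell\le C\gamma$. By induction, $\Delta_\ell\le CR_0^c$ for every $\ell$.

**From the input up.** Best matches may still depend on $\mathcal F$. We now relabel the layers in order, so that
$$\bar\Delta_\ell:=\frac1{k_\ell}\sum_i\mathbb E\,d(i,+i)\le CR_0^c.$$

In layer 1, say $\pm j$ is *tied* to $i$ if $\|W_i^1\mp\lambda\hat W_j^1\|\le\gamma$ for some $\lambda>0$. In layer $\ell+1$, once layer $\ell$ has been relabeled, say $\pm j$ is tied to $i$ if, for some $\lambda>0$, at most $5\gamma k$ entries of $W_i\mp\lambda\hat W_j$ exceed $\gamma/\sqrt k$ in absolute value. These relations are deterministic.

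Each $j$ is tied to at most one $i$, with one sign. Otherwise, eliminating the student's row gives $v$ with $\|v\|\ge1$ and either $\|W^{1\top}v\|\le2\gamma$, or $\|(W^\top v)_I\|\le2\gamma$ with $|I|\ge k/2$. This contradicts (A1) or (A2).

We claim that the best match of a random unit is tied to it with probability $1-C\gamma$. In layer 1 this is (1).

For layer $\ell+1$, we first work in layer $\ell$. By Lemma 7(c) and $\operatorname{Cov}(Z\mid\mathcal F)\succeq\sigma^2I$, there is $\gamma_1=\gamma^C\le\gamma^2$ such that $\Pr(f_i\ne\pm f_{i'}\mid\mathcal F)\ge2\gamma_1$ whenever $i$ is bounded and $i'\ne i$. Hence each student unit is $\gamma_1$-far from all bounded teacher units but at most one.

Let $\eta<\gamma_1$ be given by Lemma 5 for $\gamma_1$, and let $I$ be the set of bounded $i$ with $d(i,+i)\le\eta$. We may arrange $\bar\Delta_\ell\le\eta\gamma^2$, so $|I^c|\le2\gamma k$ with probability $1-\gamma$. Let $B=B_0$ consist of those $i\in I$ that are $\gamma_1$-far from every $j\ne i$. A unit $j\in I$ excludes no index from $B$, and a unit $j\notin I$ excludes at most one. So $|B^c|\le4\gamma k$.

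Now apply Lemma 5 with $a=\pm\lambda\tilde W_j$, as before. The nonzero entries of $\tilde W_j$ are a common positive multiple of those of $\hat W_j$, so the claim follows.

By the claim, all but a fraction $C\gamma$ of the teacher's units in the layer have a tied student unit. The widths are equal, so at most a fraction $C\gamma$ have more than one. Relabel so that every $i$ with exactly one is tied to $+i$, with $\lambda=1$. Then $\bar\Delta\le\Delta+C\gamma$ in this layer, which completes the induction.

Theorem 1 follows because the models agree with the networks w.h.p. Theorem 3 follows from the definition of a tie. □

### 7.2. Gaussian Models for Arbitrary Students

**Lemma 1.** *Given a model of layer $\ell\le L$, there is a model $(\mathcal F',Z',\hat Z')$ of layer $\ell+1$ with $\mathcal F'\supseteq\mathcal F$. There are also an $\mathcal F'$-measurable set of* live *student units in layer $\ell$ and an $\mathcal F'$-measurable matrix $\tilde W$ such that, w.h.p.,*
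$$\operatorname{Cov}\big((Z',\hat Z')\mid\mathcal F'\big)=\operatorname{Cov}\big((Wf,\tilde W\hat f)\mid\mathcal F'\big).$$
*The matrix $\tilde W$ comes from $\hat W$ by multiplying rows by positive numbers and setting some columns to zero, including all columns that are not live.*

*Proof.* Let $N:=k^{1/10^4}\ge k_{\ell+1}$, $\Lambda:=N^3$, $M:=N^{84}$ and $s:=1/6$. Regressing $\hat Z$ on $Z$ and splitting off independent noise, write
$$Z=\mu+\sigma\xi,\qquad\hat Z=\nu+\sigma U\xi,\qquad\xi=\sqrt{1-s^2}\,\xi'+s\zeta.$$
Here $U$ is $\mathcal F$-measurable, and $\xi',\zeta$ are independent standard Gaussian vectors, independent of $(\mathcal F,\mu,\nu)$. Reveal $(\mathcal F,\mu,\nu)$. Units with $U_j=0$ are now constant. The others start live. For them put $u_j=U_j/\|U_j\|$ and $g_j=\hat Z_j/(\sigma\|U_j\|)$, which is a constant plus $u_j\cdot\xi$.

**Step 1: remove near duplicates.** We grow a subspace $E$, always revealing the projection of $\xi$ onto it. Initially $E$ is spanned by the eigenvectors of $\sum_ju_ju_j^\top$ with eigenvalue above $N$, so $\dim E\le k/N$. Apply the following rules while possible, choosing the least indices.

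1. If a live $j$ has $\operatorname{dist}(u_j,E)<1/N$, retire it. If also the current conditional mean of $g_j$ lies in $[-N^{-1/2},N^{-1/2}]$, call $j$ *exceptional* and add $u_j$ to $E$.
2. Otherwise, if live $j\ne l$ have $\operatorname{dist}(u_l,E+\mathbb Ru_j)<1/N$, add $u_j$ to $E$.

The value of a retired unit is predicted by what has been revealed, with error probability at most $e^{-N/2}$. An exceptional unit has $|g_j|\le2N^{-1/2}$ with conditional probability at least $1/2$, so each unit is exceptional with probability at most $4N^{-1/2}$. Thus w.h.p. at most $kN^{-1/4}$ units are exceptional.

Let $r$ be the number of uses of rule 2. Each is followed by at least two retirements, so at most $k-2r$ units remain live.

Let $\mathcal F_1$ be what has been revealed so far. For live $j$, let $\bar u_j$ be the normalized projection of $u_j$ onto $E^\perp$. Then $\hat f_j=\operatorname{sign}(\bar u_j\cdot\xi-t_j)$, with $t_j$ known. Since neither rule applies, the Gram matrix $K$ of the $\bar u_j$ has $\|K\|\le\Lambda$ and $1-K_{jl}^2\ge1/\Lambda$ for $j\ne l$. Let $I_1$ be the set of live units with $|t_j|\le\log k$. In the student's next preactivations, replace all other units by their predicted values. W.h.p. this changes nothing.

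**Step 2: choose a scale for each row.** Consider a row $a$ of $\hat W$. If $\sum_{j\in I_1:\,a_j\ne0}\phi(t_j)>M$, rescale the row and its bias so that
$$\sum_{j\in I_1}\phi(t_j)\min(1,a_j^2)=M.\tag{2}$$
By Lemma 2, its preactivation lies in $[-1,1]$ with probability at most $C\Lambda^4M^{-1/6}=CN^{-2}$. So w.h.p. this happens for no such row.

Call the other rows *sparse*, and rescale them so that their nonzero entries have absolute value at least 1. For these rows the left side of (2) is at most $M$.

**Step 3: fix the units with large weights.** Let $I_2\subseteq I_1$ index the columns having an entry of absolute value at least $N^{-320}$. By Step 2, $\sum_{j\in I_2}\phi(t_j)\le N^{725}\le k^{0.1}$. Reveal $\xi'$, and add $u_j$ to $E$ for each $j\in I_2$ with
$$\big|\sqrt{1-s^2}\,\bar u_j\cdot\xi'-t_j\big|\le\tfrac12\sqrt{\log k}.$$
The added units are now known. Every other unit of $I_2$ is predicted with error probability at most $k^{-4.5}$.

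At most $Ck^{0.6}$ units of $I_2$ have $|t_j|\le\sqrt{\log k}$, and each of the rest is added with probability at most $2k^{-1/8}$. So w.h.p. at most $kN^{-1/4}$ units are added, and
$$\dim E\le r+3kN^{-1/4},\qquad\#\{\text{live units}\}\le k-2r.\tag{3}$$

Let $\mathcal F'$ be everything revealed, and let $Q$ project onto $E^\perp$. Given $\xi'$, we have only made adaptive linear measurements of $\zeta$. Hence $Q\zeta\sim\mathcal N(0,Q)$ given $\mathcal F'$.

Let $\tilde W$ be the rescaled matrix with the columns outside $I_1\setminus I_2$ set to zero. W.h.p. the student's rescaled preactivations equal $\tilde W\hat f+\tilde b$, for an $\mathcal F'$-measurable $\tilde b$. Sparse rows of $\tilde W$ vanish.

**Step 4: normal approximation.** Let $V:=(Wf+b^{\ell+1},\tilde W\hat f+\tilde b)$, which has at most $2N$ coordinates. Fix a smooth $\vartheta$ equal to the sign function outside $[-1,1]$, and let $\tau:=N^{-100}$. Form $\tilde V$ by replacing $f_i$ with $\vartheta(Z_i/(\sigma\tau))$ and $\hat f_j$ with $\vartheta((\bar u_j\cdot\xi-t_j)/\tau)$. For each coordinate $q$, with derivatives taken in $Q\zeta$,
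$$\mathbb E\operatorname{Var}(V_q-\tilde V_q\mid\mathcal F')\le C\Lambda M\tau,\qquad\mathbb E\|\nabla\tilde V_q\|^2\le\frac{C\Lambda M}\tau,\qquad\|\nabla^2\tilde V_q\|\le\frac{C\Lambda N^{-320}}{\tau^2}.$$
For student rows, compute given $\mathcal F_1$, using Lemma 7(a), $\|K\|\le\Lambda$ and (2). For teacher rows, compute given $(\mathcal F,\mu,\nu)$, using (A2). In both cases further conditioning only lowers the expected variance.

The three bounds are $CN^{-13}$, $CN^{187}$ and $CN^{-117}$. Given $\mathcal F'$, Lemma 3 puts $\tilde V$ within expected Wasserstein distance $CN^{-9}$ of the Gaussian with the same mean and covariance. After centering, $V$ and $\tilde V$ are within $CN^{-6}$ in $L^2$. So are their two Gaussians, when coupled with the joint covariance of $(V,\tilde V)$.

We can therefore construct $(Z',\hat Z')$, Gaussian given $\mathcal F'$ with the conditional mean and covariance of $V$, which is within $N^{-2}$ of $V$ w.h.p.

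**Step 5: non-degeneracy.** Let $E^+$ be spanned by $E$ and the live $u_j$, and let $Q^+$ project onto its orthogonal complement. Both $Q$ and $Q^+$ are determined by $U$, the exceptional set, and the set added in Step 3. So w.h.p. they lie in an $\mathcal F$-measurable family $\mathcal Q$ with
$$\log|\mathcal Q|\le CkN^{-1/4}\log k\le k^{1-c}.$$
By (3), $Q$ has rank at least $0.4k$. In the notation of Lemma 4, $\|\mu^Q\|\le\|Z\|/\sigma+\|\xi\|+\|\zeta\|\le C\sqrt k$ w.h.p. That lemma, with $\gamma=0.1$ and constant $T$, gives $\operatorname{Cov}(Z'\mid\mathcal F')\succeq cI$ w.h.p. On the $\mathcal F'$-event where this fails, add an independent standard Gaussian vector to $Z'$.

Now all $|Z'_i|>N^{-2}$ w.h.p., so the teacher's signs are preserved. The student's signs are preserved by Step 2, and on sparse rows because those coordinates of $V$ are constant. □

**Lemma 2.** *Let $\Lambda\ge1$, and let $g_j$ be jointly Gaussian standard variables with correlation matrix $K$. Suppose $\|K\|\le\Lambda$, $1-K_{jl}^2\ge1/\Lambda$ for $j\ne l$, and $|t_j|\le\Lambda$. Let $V=b+\sum_ja_j\operatorname{sign}(g_j-t_j)$ and $M=\sum_j\phi(t_j)\min(1,a_j^2)$. Then*
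$$\Pr(|V|\le1)\le C\Lambda^4M^{-1/6}.$$

*Proof.* We may assume $a_j\ge0$ and $M\ge(2\Lambda)^{24}$. Let $\varepsilon=M^{-2/3}$, $p_j=\phi(t_j)$ and $\alpha_j=\min(1,a_j)$. Note that $\sum_jK_{jl}^2\le\Lambda$.

For $j\ne l$, let $\pi_{jl}(x)$ be the density of $g_j$ at $t_j$ given $g_l=x$. For $|x-t_l|\le\varepsilon$, the Gaussian formula gives
$$\pi_{jl}\le\sqrt\Lambda,\qquad|(\log\pi_{jl})'|\le3\Lambda^2|K_{jl}|,\qquad\pi_{jl}\le Cp_j\ \text{ if }|K_{jl}|\le\tfrac12\Lambda^{-2}.\tag{4}$$
At most $4\Lambda^5$ indices $j$ violate the last condition, so $\sum_{j\ne l}\alpha_j^2\pi_{jl}^2\le CM$.

Let $\chi(v)=\min(1,(2-|v|)_+)$. Write $\mathbb E_l$ for expectation given $g_l=t_l$, with the $l$th sign set to $+1$.

We first pass to these conditional laws. Moving the value of $g_l$ flips sign $j$ at rate $|K_{jl}|\pi_{jl}$, and such a flip changes $\chi(V)$ by at most $2\alpha_j$. By Cauchy–Schwarz, $\mathbb E[\chi(V)\mid g_l=x]$ is $C\sqrt{\Lambda M}$-Lipschitz on $(t_l,t_l+\varepsilon)$.

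The variable $Y=\sum_l\alpha_l^2\mathbf 1(0<g_l-t_l<\varepsilon)$ has mean at least $c\varepsilon M$, and variance at most $C\Lambda\varepsilon M$ by Lemma 7(a). From $\mathbb E\chi(V)\,\mathbb EY\le\mathbb E[\chi(V)Y]+\sqrt{\operatorname{Var}Y}$ we get
$$\Pr(|V|\le1)\le\frac CM\sum_l\alpha_l^2p_l\,\mathbb E_l\chi(V)+C\varepsilon\sqrt{\Lambda M}+C\sqrt{\frac\Lambda{\varepsilon M}}.\tag{5}$$

To bound the sum, let $\Phi$ be $V$ clipped to $[-4,4]$, and let $J_l$ be the increase in $\Phi$ when sign $l$ goes from $-1$ to $+1$. Then $\alpha_l\chi(V)\le J_l\le8\alpha_l$.

Choose smooth $q_j$ supported in $[t_j-\varepsilon,t_j+\varepsilon]$, with $q_j(t_j)=1$, $\mathbb Eq_j(g_j)=0$, $|q_j|\le C$ and $|q_j'|\le C/\varepsilon$. Put
$$\Theta=\sum_j\alpha_j\big(g_jq_j(g_j)-q_j'(g_j)\big),\qquad Y_l=\sum_{j\ne l}\alpha_jK_{jl}q_j(g_j).$$
Gaussian integration by parts across the hyperplanes $g_l=t_l$ gives
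$$\mathbb E[\Phi\Theta]=\sum_lp_l\,\mathbb E_l[J_l(\alpha_l+Y_l)].$$
Since $\Theta$ is centered, Lemma 7(a) gives $\mathbb E\Theta^2\le C\Lambda M/\varepsilon$. Hence
$$\sum_l\alpha_l^2p_l\,\mathbb E_l\chi(V)\le C\sqrt{\Lambda M/\varepsilon}+8\sum_l\alpha_lp_l\,\mathbb E_l|Y_l|.\tag{6}$$

We bound the variance and the mean of $Y_l$ separately. Given $g_l$, the correlation matrix of the other variables has norm at most $\Lambda^2$. Also $p_l\,\mathbb E_lq_j^2=\int q_j^2\phi\,\pi_{lj}\le C\varepsilon\sqrt\Lambda\,p_j$. So Lemma 7(a) gives $\sum_lp_l\operatorname{Var}_lY_l\le C\Lambda^4\varepsilon M$.

For the mean, use $\int q_j\phi=0$, the second bound in (4), and $p_j\pi_{lj}(t_j)=p_l\pi_{jl}(t_l)\le\sqrt{\Lambda p_jp_l}$. These give
$$p_l|\mathbb E_lq_j|\le C\varepsilon^2\Lambda^3|K_{jl}|\sqrt{p_jp_l}.$$
The matrix $(K_{jl}^2)$ has norm at most $\Lambda$, so $\sum_l\alpha_lp_l|\mathbb E_lY_l|\le C\varepsilon^2\Lambda^4M$.

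By Cauchy–Schwarz, the last sum in (6) is at most $C\Lambda^4\sqrt\varepsilon\,M$. Substituting (6) into (5) proves the lemma. □

The next lemma is a form of the second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009). We include the standard argument because our covariance matrices may be singular.

**Lemma 3.** *Let $V=(V_1,\dots,V_D)$ be a $C^2$ function of a standard Gaussian vector $y$, with $\|\nabla^2V_q\|\le\alpha$ and $\sum_q\mathbb E\|\nabla V_q\|^2\le B^2$. Its Wasserstein-1 distance to the Gaussian with the same mean and covariance is at most $3D^2\sqrt{\alpha B}$.*

*Proof.* With $y'$ an independent copy of $y$, let
$$\Gamma_{pq}(y)=\int_0^1\big\langle\nabla V_q(y),\,\mathbb E_{y'}\nabla V_p\big(ty+\sqrt{1-t^2}\,y'\big)\big\rangle\,dt.$$
The Gaussian covariance identity gives $\operatorname{Cov}(V_p,\psi(V))=\sum_q\mathbb E[\Gamma_{pq}\partial_q\psi(V)]$, and in particular $\mathbb E\Gamma=\operatorname{Cov}V$. The Poincaré inequality gives $\operatorname{Var}\Gamma_{pq}\le4\alpha^2B^2$.

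Interpolating between $V$ and the Gaussian shows that their expectations of a smooth $\psi$ differ by at most
$$\tfrac12\sum_{p,q}\|\partial_{pq}\psi\|_\infty\,\mathbb E|\Gamma_{pq}-\mathbb E\Gamma_{pq}|.$$
Convolving a 1-Lipschitz function with $\mathcal N(0,u^2I)$ changes it by at most $u\sqrt D$, and makes its second derivatives at most $1/u$. Take $u=\sqrt{\alpha B}$. □

**Lemma 4.** *In the setting of Step 5, for each $Q\in\mathcal Q$ let $\mu^Q=\mu/\sigma+s(I-Q)\zeta$. Let $\Sigma^Q$ be the covariance of $W\operatorname{sign}(\mu^Q+\sqrt{1-s^2}\,\xi'+sy)$ over $y\sim\mathcal N(0,Q)$. Suppose $\gamma\le0.1$, $T\ge1$ and $\gamma e^{-T^2}\ge k^{-c}$. With probability $1-e^{-\sqrt k}$, we have $\Sigma^Q\succeq(\gamma e^{-T^2})^CI$ for every $Q\in\mathcal Q$ of rank at least $4\gamma k$ for which at most $\gamma k$ coordinates of $\mu^Q$ lie outside $[-T,T]$.*

*Proof.* Condition on everything except $\xi'$, and fix such a $Q$. Let $m=\mu^Q+\sqrt{1-s^2}\,\xi'$, $q_i=\sqrt{Q_{ii}}$, and $\beta=W^\top v$ for a unit vector $v$. Projecting onto the linear functions of $y$ gives
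$$v^\top\Sigma^Qv\ge\|QD\beta\|^2,$$
where $D$ is diagonal, with $D_i=2\phi(m_i/(sq_i))/q_i$, or $D_i=0$ if $q_i=0$. The $D_i$ are independent.

The indices with $|\mu^Q_i|\le T$ and $q_i^2\ge\gamma$ have $\sum q_i^2\ge2\gamma k$. The restricted invertibility theorem of Spielman & Srivastava (2012) states that a matrix $A$ with at most $k$ columns and $\|A\|\le1$ has $\lfloor\|A\|_F^2/4\rfloor$ columns whose Gram matrix is $\succeq(\|A\|_F^2/4k)I$. So there is a set $J$ of $\lfloor\gamma k/2\rfloor$ of these indices for which the vectors $Qe_i$ have Gram matrix $\succeq(\gamma/2)I$.

Condition also on $\xi'$ outside $J$, and project onto the span of these vectors. For some constants $o_i$,
$$\|QD\beta\|^2\ge\frac\gamma2\sum_{i\in J}(D_i\beta_i+o_i)^2.$$
For $i\in J$, the events $|m_i|\le sq_i$ and $2sq_i\le|m_i|\le3sq_i$ each have probability at least $p:=c\sqrt\gamma\,e^{-2T^2}$. The values of $D_i$ on these two events differ by at least $0.3$. Hence $|D_i\beta_i+o_i|\ge|\beta_i|/10$ with probability at least $p$, independently over $i$.

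This holds for at least $p|J|/2\ge k^{0.9}$ indices, except with probability $e^{-p|J|/8}$. Then (A2) gives $\|QD\beta\|\ge(\gamma e^{-T^2})^C$.

The failure probability allows a union bound over $\mathcal Q$ and over a $1/k$-net of vectors $v$. The net suffices because $\|QDW^\top\|^2\le\|\Sigma^Q\|\le\kappa^2k$. □

### 7.3. Recovering the Units of One Layer

**Lemma 5.** *In the construction of Lemma 1, for admissible $\gamma$ there is $\eta=\gamma^C$ with the following property. Let $B_0\subseteq B\subseteq[k]$ be $\mathcal F$-measurable. Suppose $d(i,+i)\le\eta$ for $i\in B_0$, and all other pairs $(i,j)$ with $i\in B$ are $\gamma$-far. Then, with probability $1-C\gamma$, for every row $\beta$ of $W$ and every $a\in\mathbb R^k$ supported on the live units with*
$$\operatorname{Var}(\beta\cdot f-a\cdot\hat f\mid\mathcal F')\le\eta,$$
*all but $C\gamma k$ indices $i\in B$ satisfy $i\in B_0$, $a_i\ne0$ and $|a_i-\beta_i|\le\gamma/\sqrt k$.*

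*Proof.* Let $\Psi=\beta\cdot f-a\cdot\hat f$. We use a scale $\delta$, a power of $\gamma$ fixed below, and take $\eta\le\gamma\delta^4$ to be a sufficiently large power of $\delta$.

**The case $\dim E>\delta^4k$.** By (3), $Q^+$ has rank at least $\delta^4k/2$. The vector $\mu^{Q^+}=Z/\sigma-\sqrt{1-s^2}\,\xi'-sQ^+\zeta$ is tame. Apply Lemma 4 with parameters $\delta^4/8$ and $T_{\delta^4/8}$, and then Markov's inequality. Outside an $\mathcal F'$-event of probability $C\gamma$, in this case $\Sigma^{Q^+}\succeq\delta^CI$ with conditional probability at least $1/2$.

Revealing $(I-Q^+)\zeta$ makes $a\cdot\hat f$ constant. So $\operatorname{Var}(\Psi\mid\mathcal F')\ge\delta^C/2>\eta$ for all $\beta$ and $a$, and there is nothing to prove. Assume from now on that $\dim E\le\delta^4k$.

**Three likely events.** Let $X_i=Z_i/(s\sigma)$ and $\hat X_j=g_j/s$. Given $\mathcal F$, these are Gaussian with variances at least 1. Given $\mathcal F'$, we have $X=m+y$ and $\hat X_j=\hat m_j+u_j\cdot y$, where $y=Q\zeta$ and $m$ is tame. With $\rho_0$ from Lemma 6, define
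$$\Xi=\sum_j\mathbf 1\big(|\hat X_j|\le\rho_0\delta^{5/4}\big)+\delta^{-1/2}\sum_{(i,j)\ \gamma\text{-far}}u_{ji}^2\,\mathbf 1\big(|X_i|,|\hat X_j|\le\delta^{0.9}\big).$$
Lemma 7(b) gives $\mathbb E\,\Xi\le Ck\delta^{5/4}/\gamma$. So with probability $1-3\gamma$,
$$\#\{i:|m_i|>T_\gamma\}\le\gamma k,\qquad\sum_{i\in B_0}\Pr(f_i\ne\hat f_i\mid\mathcal F')\le\delta^4k,\qquad\mathbb E[\Xi\mid\mathcal F']\le\frac{Ck\delta^{5/4}}{\gamma^2}.\tag{7}$$
These events do not involve $\beta$ or $a$. Condition on $\mathcal F'$ and assume (7).

**The offending indices.** Let $\theta=\gamma^2/(2\kappa\sqrt k)$. By (A2), at most $\gamma k$ indices have $|\beta_i|\le\theta$. At most $2\delta^4k$ have $Q_{ii}<1/2$. Discard these indices and those with $|m_i|>T_\gamma$. Let $B_1$ be the set of remaining $i\in B$ with $i\notin B_0$ or $|\beta_i-a_i|>\theta$. It suffices to show that $|B_1|<\gamma k$, so suppose not.

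For $i\in B_1\setminus B_0$, put $\theta_i=\beta_i$. For $i\in B_1\cap B_0$, put $\theta_i=\theta\operatorname{sign}(\beta_i-a_i)$ and write
$$\beta_if_i-a_i\hat f_i=\theta_if_i+(\beta_i-a_i-\theta_i)\hat f_i+(\beta_i-\theta_i)(f_i-\hat f_i).$$
Let $\Psi_2$ be the sum of the last terms, and let $\Psi_1=\Psi-\Psi_2$. In $\Psi_1$, each $f_i$ with $i\in B_1$ has coefficient $\theta_i$, where $|\theta_i|\ge\theta$. If also $i\in B_0$, the coefficient of $\hat f_i$ has the same sign.

**A random restriction.** Write $y=\sqrt{1-\delta^2}\,y'+\delta y''$, with $y',y''$ independent copies of $y$. Let
$$J=\big\{i\in B_1:\ -\operatorname{sign}(\theta_i)\big(m_i+\sqrt{1-\delta^2}\,y_i'\big)\in[\delta,2\delta]\big\}.$$
Then $\mathbb E|J|\ge\delta\gamma^{C_1}k$, for a constant $C_1$ that does not depend on $\delta$. Fix $\delta:=\gamma^{4C_1+12}$.

Let $\mathcal S$ be the space of vectors in $E^\perp$ supported on $J$, and let $\Pi$ project onto it. Then $\sum_{i\in J}(1-\Pi_{ii})=|J|-\dim\mathcal S\le\delta^4k$. Condition on $y'$ and $(Q-\Pi)y''$. Every unit becomes a constant or a halfspace in $w=\Pi y''$, which is standard Gaussian on $\mathcal S$. Teacher units outside $J$ are constant.

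Call $i\in J$ *typical* if $\Pi_{ii}\ge0.9$ and $|((Q-\Pi)y'')_i|\le0.1$, and, when $i\in B_0$, the restrictions of $f_i$ and $\hat f_i$ disagree with probability at most $10^{-3}$. The coordinate $((Q-\Pi)y'')_i$ has variance at most $1-\Pi_{ii}$. Together with (7), this shows that the expected number of atypical indices is at most $C\delta^4k$.

For typical $i$, the normalized threshold of $f_i$ lies in $\operatorname{sign}(\theta_i)[0.9,2.3]$. If also $i\in B_0$, the two halfspaces have almost equal measure, so the threshold of $\hat f_i$ lies in $\operatorname{sign}(\theta_i)[1/4,4]$.

**Counting signs.** Apply the operator $\mathcal A$ of Lemma 6 on $\mathcal S$. The matrix $\mathcal A\Psi_1(w)$ is a sum of terms of rank at most one, one for each unit. Call the term of $f_i$, $i\in J$, *bad* unless its coefficient is at least $c_0\theta$. Call a student term bad if its coefficient is negative.

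Let $\mathcal S'\subseteq\mathcal S$ be the subspace orthogonal to the normal $e_i$ or $u_j$ of every bad term, and let $\Pi'$ project onto it. For $v\in\mathcal S'$,
$$v^\top(\mathcal A\Psi_1)v\ge c_0\theta\sum_{i\in J}v_i^2=c_0\theta\|v\|^2.\tag{8}$$
The sizes of the student's coefficients play no role here.

By Lemma 6, the expected number of bad terms among the $f_i$ with $i\in J$ and the $\hat f_i$ with $i\in J\cap B_0$ is at most $0.02\,\mathbb E|J|+C\delta^4k$.

Every other student unit $j$ is $\gamma$-far from all of $J$, and its term vanishes unless $|\hat X_j|\le\rho_0\delta\|\Pi u_j\|$. In that event, one of two things holds:

- $|\hat X_j|\le\rho_0\delta^{5/4}$; or
- $|\hat X_j|\le\delta^{0.9}$ and $\sum_{i\in J}u_{ji}^2\ge\delta^{1/2}$.

Moreover, $i\in J$ implies $|X_i|\le\delta^{0.9}$ unless $|y_i''|>\delta^{-0.1}-2$, which has probability at most $\delta^2$. So the expected number of these terms that do not vanish is at most
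$$\mathbb E\,\Xi+\delta^{3/2}k\le C\gamma\cdot\delta\gamma^{C_1}k.$$
Since $\gamma$ is small, it follows that $\mathbb E\dim\mathcal S'\ge\frac12\delta\gamma^{C_1}k$.

Each matrix $\mathcal A(f_i-\hat f_i)$ has rank at most two. By Lemma 6, Cauchy–Schwarz and (7),
$$\mathbb E|\operatorname{tr}(\Pi'\mathcal A\Psi_2)|\le C\sum_{i\in B_1\cap B_0}|\beta_i-\theta_i|\Pr(f_i\ne\hat f_i)^{1/2}\le C\delta^2\sqrt k.$$
Combining this with (8) and Lemma 6,
$$\sqrt{2\eta k}\ \ge\ \sqrt k\,\mathbb E\|\mathcal A\Psi\|_F\ \ge\ \mathbb E\operatorname{tr}(\Pi'\mathcal A\Psi)\ \ge\ \big(c\,\delta\gamma^{C_1+2}-C\delta^2\big)\sqrt k.$$
This contradicts $\eta\le\delta^4$ and the choice of $\delta$. □

**Lemma 6.** *There are absolute constants $\rho_0,c_0>0$ and, in each dimension, a linear map $\mathcal A$ from square-integrable functions of a standard Gaussian $w$ to symmetric matrix-valued functions, with the following properties.*

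1. *$\mathbb E\|\mathcal A\Phi\|_F^2\le2\operatorname{Var}\Phi$.*
2. *For a unit vector $u$, $\mathcal A[\operatorname{sign}(u\cdot w-t)]=\chi_t(u\cdot w)\,uu^\top$, where $\chi_t$ vanishes outside $[t-\rho_0,t+\rho_0]$.*
3. *If $1/4\le|t|\le4$, then $\operatorname{sign}(t)\chi_t(u\cdot w)\ge c_0$ with probability at least $0.99$.*

*Proof.* Let $\mathcal L$ be the Ornstein–Uhlenbeck operator, which multiplies the degree-$n$ Hermite component $\Phi_n$ by $n$. Take an even real Schwartz function $\varphi$ with $\varphi(0)=1$ and Fourier transform supported in $[-1,1]$. Let $\psi(\lambda)$ be the multiple of
$$\varphi(\rho_0(\lambda-\sqrt2))+\varphi(\rho_0(\lambda+\sqrt2))$$
with $\psi(\sqrt2)=1$. Then $\varepsilon_0:=\sup_{n\ge3}n|\psi(\sqrt n)|$ tends to zero as $\rho_0\to\infty$. Define $\mathcal A\Phi=\nabla^2\psi(\sqrt{\mathcal L})\Phi$.

For large $\rho_0$, property 1 follows from
$$\mathbb E\|\mathcal A\Phi\|_F^2=\sum_nn(n-1)\psi(\sqrt n)^2\,\mathbb E\Phi_n^2.$$

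On functions of $u\cdot w$, $\mathcal L$ acts as in one dimension. There it is conjugate, through multiplication by $e^{-x^2/4}$, to $-\partial_x^2+x^2/4-1/2$. By finite propagation speed for the wave equation, $\cos(r\sqrt{\mathcal L})$ enlarges supports by at most $|r|$. The operator $\psi(\sqrt{\mathcal L})$ is an integral of these over $|r|\le\rho_0$, and it maps constants to constants. So $\psi(\sqrt{\mathcal L})\operatorname{sign}(x-t)$ is constant on each side of $[t-\rho_0,t+\rho_0]$. This gives property 2.

Finally, the degree-two component contributes the constant $2t\phi(t)$ to $\chi_t$, and the remainder has $L^2$ norm at most $\varepsilon_0$. For large $\rho_0$, Chebyshev's inequality gives property 3. □

### 7.4. Gaussian Estimates

**Lemma 7.** *Let all the variables below be jointly Gaussian.*

*(a) If the $g_j$ are standard with correlation matrix $K$, then $\operatorname{Var}\sum_j\varphi_j(g_j)\le\|K\|\sum_j\operatorname{Var}\varphi_j(g_j)$.*

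*(b) If $X,Y$ have variances at least 1, and $\Pr(\operatorname{sign}X\ne\pm\operatorname{sign}Y)\ge\gamma$ for both signs, then $\Pr(|X|,|Y|\le u)\le Cu^2/\gamma$.*

*(c) If $\operatorname{Var}X\ge\sigma^2$ and $\mathbb EX^2\le T^2$, then for some $\lambda\ge0$,*
$$\operatorname{Var}(X-\lambda Y)\le CT^2e^{2T^2/\sigma^2}\Pr(\operatorname{sign}X\ne\operatorname{sign}Y)^2.$$

*Proof.* For (a), expand in Hermite polynomials. In degree $n$ the covariance matrix is the entrywise power $K^{\circ n}$, whose norm is at most $\|K\|$ by the Schur product theorem.

For (b), rescale to unit variances, which only enlarges the event, and assume the correlation is nonnegative. Then $X+Y$ is independent of $X-Y$ and has density at most $1/2$. The signs differ only if $|X+Y|\le|X-Y|$, so $\gamma\le\mathbb E|X-Y|$. Any Gaussian $V$ satisfies $\Pr(|V|\le2u)\le Cu/\mathbb E|V|$. Apply this to $X-Y$ and multiply by $\Pr(|X+Y|\le2u)\le2u$.

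For (c), the case of constant $Y$ holds with $\lambda=0$. Otherwise rescale both variables to unit variance and write $Y=y_0+\rho X+\sqrt{1-\rho^2}\,g$, with $g$ standard and independent of $X$. By symmetry assume $y_0\ge0$. Let $u=\sqrt{1-\max(\rho,0)^2}$. The signs differ when $-u\le X<0$ and $g\ge1$, which has probability at least $c\,u\,\phi(T/\sigma+1)$. In the original scale, the best $\lambda\ge0$ leaves variance $u^2\operatorname{Var}X\le u^2T^2$. □
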